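\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\G}{\mathcal{G}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\title{Probabilistic Reachable Sets Need Not Be Determined by Their Hamilton--Jacobi--Isaacs Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the probabilistic reachable set of a drift-controlled, uniformly elliptic game, defined through nonanticipative strategies in the Brownian filtration, is the closed superlevel set of its value. For Lipschitz coefficients, compact action sets, and a closed target, under the Isaacs condition, we prove that it is when the drift is separated or the state is scalar. The identity can fail in every dimension $d\ge2$. A planar game with identity diffusion, a disk target, convex action sets, and a smooth autonomous bi-affine drift has no optimal disturbance strategy at any state before the terminal time. Its reachable sets are the open superlevel sets, while a second game with the same Hamilton--Jacobi--Isaacs equation has the closed ones. In dimension four, with a diffusion that is Lipschitz in the state and continuous in time, two games with the same equation and target have reachable sets $\emptyset$ and $\R^4$ at time zero and probability level one half.
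\end{abstract}

\section{Introduction}
The probabilistic reachable set $R_\delta(t)$ consists of the states from which one disturbance strategy puts the terminal state in a target with probability at least $1-\delta$, whatever the controller does. It is computed through a game value $v$, which is governed by a parabolic Hamilton--Jacobi--Isaacs (HJI) equation. We ask whether exact knowledge of that equation determines the set.

Gim et al.\ \cite{GYK} certify inner and outer approximations of $R_\delta(t)$ from verified HJI residuals. They pass from values to sets through the inclusions
\begin{equation}\label{eq:bracket}
 \{x:v(t,x)>1-\delta\}\subset R_\delta(t)\subset\{x:v(t,x)\ge1-\delta\},
\end{equation}
and note that the second is an equality if the supremum over strategies is attained \cite[Prop.~2.3]{GYK}. They leave attainment as a hypothesis.

For deterministic games, convexity settles the corresponding question. Hirsch et al.\ \cite{Hirsch} prove that, for a closed target and convex disturbance velocity sets, the disturbance wins exactly on the closed level set. They also show that this can fail without convexity; see \cite{Cardaliaguet} for earlier work. For stochastic games with drift control, saddle points exist in the weak feedback formulation \cite{HL}. The set $R_\delta(t)$ is defined in the strong formulation of Fleming and Souganidis \cite{FS}. There, Possama\"i et al.\ \cite[Sec.~2.2]{PTZ} obtain nonattainment from an equation without a strong solution, but their examples use a controlled volatility and a H\"older running cost. These results do not decide attainment when the players act only on the drift and the noise is nondegenerate. In that setting, every bounded Borel state feedback gives a strong solution for additive noise \cite{Zvonkin,Veretennikov}.

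We prove attainment, without convexity, for separated drifts and for scalar states (Theorem~\ref{thm:exact}). Our main result is that convexity does not suffice in dimension two or higher (Theorem~\ref{thm:planar}). One bilinear term coupling the players destroys attainment at every state, although the noise is additive and the value solves the heat equation. The two ends of \eqref{eq:bracket} are realized by games with the same HJI equation and target. When the diffusion is only required to be continuous in time, these ends can be the empty set and the whole space (Theorem~\ref{thm:full}). The negative results concern the strong formulation and leave the certificates of \cite{GYK} valid.

The positive result adapts Zvonkin's transformation \cite{Zvonkin,Zhang} and the monotone approximation of Gy\"ongy and Pardoux \cite{GP}; scalar equations with an additive random drift are treated in \cite{MPT}. As in \cite{PTZ}, the counterexample forces an optimal player to solve an equation that has no strong solution. It uses times accumulating backward, as in Tsirelson's example \cite{Tsirelson}, and separation of trajectories scale by scale, as in the work of Hess-Childs and Rowan \cite{HCR} on unbounded drifts. It is also known that a drift depending on $x-W_s$ can undo regularization by noise \cite{FGP}. Here the controller has only a bounded scalar multiplier of one fixed vector field, and it obtains separation by resonating with the disturbance's optimal feedback. The four-dimensional example adds the frequency cascade of Pli\'s and Miller \cite{Plis,Miller}.

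\section{Reachability game and level sets}
A state on the critical level set is reachable exactly when an optimal strategy exists there.

\subsection{Dynamics and strategies}
We use the setting of \cite{GYK}. Let $W$ be an $m$-dimensional Brownian motion and consider
\begin{equation}\label{eq:SDE}
 dX_s=f(s,X_s,a_s,b_s)\,ds+\sigma(s,X_s)\,dW_s,\qquad X_t=x\in\R^d,\quad t\le s\le T.
\end{equation}

\begin{assumption}\label{ass}
The action sets $A,B$ are nonempty compact metric spaces, and the target $\G\subsetneq\R^d$ is nonempty and closed. The coefficients $f,\sigma$ are continuous, and Lipschitz in $x$ uniformly in the other variables. The matrix $\Sigma=\sigma\sigma^\top$ satisfies $\Sigma\ge\nu I$ for some $\nu>0$. The Isaacs condition holds:
\[
 H(t,x,p):=\max_{b\in B}\min_{a\in A}f(t,x,a,b)\cdot p=\min_{a\in A}\max_{b\in B}f(t,x,a,b)\cdot p.
\]
\end{assumption}

Let $\mathcal A_t,\mathcal B_t$ be the $A$- and $B$-valued processes that are progressively measurable for the augmented filtration of $(W_s-W_t)_{s\ge t}$. The set $\Gamma_t$ of strategies consists of the maps $\gamma:\mathcal A_t\to\mathcal B_t$ such that, for each stopping time $\tau$, the equality $a=a'$ on $[t,\tau]$ implies $\gamma[a]=\gamma[a']$ on $[t,\tau]$, both holding $ds\otimes d\Prob$-a.e. Define
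\[
 V^\psi(t,x)=\sup_{\gamma\in\Gamma_t}\inf_{a\in\mathcal A_t}\E[\psi(X_T^{t,x;a,\gamma[a]})],\qquad v=V^{\1_\G},
\]
and, for $\delta\in(0,1]$,
\[
 R_\delta(t)=\{x:\exists\gamma\in\Gamma_t\ \forall a\in\mathcal A_t,\ \Prob(X_T^{t,x;a,\gamma[a]}\in\G)\ge1-\delta\}.
\]
The definitions give \eqref{eq:bracket}. They also show that a state with $v(t,x)=1-\delta$ lies in $R_\delta(t)$ if and only if the supremum defining $v(t,x)$ is attained.

The drift is \emph{separated} if $f=f^1(t,x,a)+f^2(t,x,b)$. It is \emph{bi-affine} if $A,B$ are convex subsets of Euclidean spaces and $f$ is affine in each action when the other is fixed. Both classes satisfy the Isaacs condition, the second by the minimax theorem.

\subsection{Analytic tools}
We use two standard facts. Write $Q_R=[0,T]\times\{|x|<R\}$, and let $C$ denote constants that may change from line to line.

\begin{enumerate}
\item[(F1)] For bounded Lipschitz $\psi$, the value $V^\psi$ is continuous on $[0,T]\times\R^d$, equals $\psi$ at $T$, and is a viscosity solution of
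\begin{equation}\label{eq:HJI}
 \partial_tu+H(t,x,\nabla u)+\tfrac12\Tr(\Sigma D^2u)=0;
\end{equation}
see \cite{FS,BL} and \cite[Thm.~A.4]{GYK}. By the interior estimates of \cite{CKS}, it lies in $W^{1,2}_{p,\rm loc}([0,T)\times\R^d)$ for every $p<\infty$ and solves \eqref{eq:HJI} a.e. The local bounds depend on $\psi$ only through $\|\psi\|_\infty$. Time zero is included by extending the coefficients constantly to negative times.

\item[(F2)] Let $X$ be an It\^o process with diffusion $\sigma(s,X_s)$ and drift bounded by $C(1+|X_s|)$. Let $\tau_R\le T$ be the exit time of $(s,X_s)$ from $Q_R$. Krylov's estimate gives
\[
 \E\int_t^{\tau_R}|h(s,X_s)|\,ds\le C_R\|h\|_{L^{d+1}(Q_R)}
\]
uniformly over such processes, and It\^o's formula holds for functions in $W^{1,2}_{p,\rm loc}$ with $p>d+2$ \cite[Ch.~2]{Krylov}.
\end{enumerate}

\section{Exact level-set representation}
A greedy feedback gives an optimal strategy whenever its closed-loop equation can be solved causally against every control.

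\begin{theorem}\label{thm:exact}
Let Assumption~\ref{ass} hold, and suppose that the drift is separated or that $d=1$. Then $v$ is continuous on $[0,T)\times\R^d$, and the supremum defining it is attained at every point. In particular,
\[
 R_\delta(t)=\{x:v(t,x)\ge1-\delta\},\qquad t\in[0,T),\quad\delta\in(0,1].
\]
\end{theorem}

No condition is imposed on $\partial\G$. All four benchmark drifts in \cite{GYK} are separated. The proof uses the following proposition, which is proved in Appendix~\ref{app:closed}.

\begin{proposition}\label{prop:closed}
Under the hypotheses of Theorem~\ref{thm:exact}, fix $(t,x)$ and a Borel map $\beta:[0,T]\times\R^d\to B$. There are adapted solutions $X^a$, $a\in\mathcal A_t$, of
\[
 dX_s=f(s,X_s,a_s,\beta(s,X_s))\,ds+\sigma(s,X_s)\,dW_s,\qquad X_t=x,
\]
such that $a=a'$ on $[t,\tau]$ implies $X^a=X^{a'}$ on $[t,\tau]$ for every stopping time $\tau$.
\end{proposition}

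\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Let $\psi_k=(1-k\operatorname{dist}(\cdot,\G))_+$, so that $\psi_k\downarrow\1_\G$. The values $w_k=V^{\psi_k}$ decrease to a function $w\ge v$. By (F1) with $p>d+2$, the functions $w_k,\nabla w_k$ converge locally uniformly, and $\partial_tw_k,D^2w_k$ converge weakly in $L^p_{\rm loc}$. Thus $w\in W^{1,2}_{p,\rm loc}$ solves \eqref{eq:HJI} a.e., and $w,\nabla w$ are continuous for $t<T$.

Choose a Borel maximizer $\beta(s,y)$ of $b\mapsto\min_af(s,y,a,b)\cdot\nabla w(s,y)$. Proposition~\ref{prop:closed} shows that $\gamma[a]_s=\beta(s,X^a_s)$ is a strategy, and uniqueness for \eqref{eq:SDE} gives $X^a=X^{t,x;a,\gamma[a]}$. For every action $a$ we have $f(s,y,a,\beta)\cdot\nabla w\ge H(s,y,\nabla w)$. Hence (F2) makes $w(s,X^a_s)$ a bounded local submartingale, and therefore a submartingale, on $[t,T)$. It follows that
\[
 w(t,x)\le\E[w(s,X_s^a)]\le\E[w_k(s,X_s^a)]\xrightarrow[s\uparrow T]{}\E[\psi_k(X_T^a)].
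\]
Letting $k\to\infty$ gives $\Prob(X_T^a\in\G)\ge w(t,x)\ge v(t,x)$ for every $a\in\mathcal A_t$. Thus $\gamma$ is optimal and $v=w$.
\end{proof}

\section{Failure of attainment}\label{sec:failure}
A coupling term lets the controller make the optimal closed-loop equation unsolvable without changing the value.

\subsection{A modulated equation}
For $x\in\R^2$, let $q(x)=|x|^2/2$. Fix a smooth radial cutoff $\chi:\R^2\to[0,1]$ supported in $\{1/2\le|x|\le3\}$ and equal to one on $\{1\le|x|\le2\}$. Set
\[
 K(x)=\chi(x)(-x_2,x_1),\qquad g(y)=\sum_{n\ge14}r_n\cos(\lambda_ny),\qquad\lambda_n=2^{2n^2},\quad r_n=\frac{2^{27n}}{\lambda_n}.
\]
Since $r_n\le2^{-n}$, we have $|g|\le1$. Since $\sum r_n\lambda_n^\alpha<\infty$ for $\alpha<1$, the function $g$ is H\"older continuous of every order below one.

\begin{proposition}\label{prop:nostrong}
Let $W$ be a planar Brownian motion, $x\in\R^2$, and $t<t_0<t_1\le T$. There is a $[-1,1]$-valued process $a^*$, progressively measurable for the filtration of $(W_s-W_t)_{s\ge t}$ and vanishing outside $[t_0,t_1]$, such that
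\begin{equation}\label{eq:modulated}
 dX_s=a^*_s\,g(q(X_s))K(X_s)\,ds+dW_s,\qquad X_t=x,
\end{equation}
has no solution adapted to the augmentation of that filtration. This remains true if the filtration is enlarged at time $t$ by any random element $U$ independent of $W$.
\end{proposition}

The proof is given in Appendix~\ref{app:nostrong}. During a short window, $a^*$ resonates with one frequency of $g$. This turns a radial separation of two solutions into a much larger tangential one. During the following pause, the noise turns part of that separation back into a radial one. Infinitely many windows accumulate at $t_0$, so arbitrarily small changes of the noise have an effect of fixed size.

\subsection{Open and closed reachable sets}

\begin{theorem}\label{thm:planar}
Let $d=m=2$ and $\sigma=I$, and let $\G$ be the closed unit disk. There is a game satisfying Assumption~\ref{ass}, with $A=[-1,1]$, a compact convex set $B\subset\R^3$, and a smooth autonomous bi-affine drift compactly supported in $x$, with the following properties for every $t<T$.
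\begin{enumerate}
\item[(i)] The value is $v(t,x)=\Prob(|x+W_{T-t}|\le1)$.
\item[(ii)] For each $x$, there is a control $a^*\in\mathcal A_t$ such that
\[
 \Prob(X_T^{t,x;a^*,b}\in\G)<v(t,x)\qquad\text{for every }b\in\mathcal B_t.
\]
This holds even if $b$ may also use a random element independent of $W$. Consequently, $R_\delta(t)=\{x:v(t,x)>1-\delta\}$ for all $\delta\in(0,1]$.
\item[(iii)] A second game satisfying Assumption~\ref{ass}, with the same $H$, $\sigma$, $\G$, and $v$, has $R_\delta(t)=\{x:v(t,x)\ge1-\delta\}$ for all $\delta\in(0,1]$.
\end{enumerate}
\end{theorem}

For $0<1-\delta<v(t,0)$, the two sets are an open disk and its closure. The same conclusions hold for $d>2$ with a cylindrical target: append independent Brownian coordinates and regard their paths as part of the random element in (ii).

\begin{proof}
Let $B$ be the convex hull of the curve $c(y)=(y,y^2,g(y))$, $0\le y\le5$. Define
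\begin{equation}\label{eq:game}
 \ell(x,b)=\chi(x)\bigl(b_2-2q(x)b_1+q(x)^2\bigr),\qquad f(x,a,b)=\ell(x,b)\,x+a\,b_3K(x).
\end{equation}
Each $b\in B$ equals $\int c\,d\mu$ for a probability measure $\mu$, and then $\ell(x,b)=\chi(x)\int(y-q(x))^2\,d\mu(y)$. Hence $\ell\ge0$ and
\begin{equation}\label{eq:forced}
 \ell(x,b)=0\quad\Longrightarrow\quad b_3K(x)=g(q(x))K(x).
\end{equation}
For $k\ge2$, the feedback
\begin{equation}\label{eq:approx}
 \beta_k(x)=k\int_0^{1/k}c\bigl(\min\{q(x),9/2\}+y\bigr)\,dy
\end{equation}
is Lipschitz and $B$-valued, and $\ell(x,\beta_k(x))\le k^{-2}$. Its closed-loop equation has Lipschitz coefficients for every control, so it defines a strategy.

(i) The function $w(t,x)=\Prob(|x+W_{T-t}|\le1)$ is radial, solves $\partial_tw+\frac12\Delta w=0$, and satisfies $|\nabla w|\le C(T-t)^{-1/2}$. In particular, $K\cdot\nabla w=0$. With $h=T-t$, the divergence theorem gives
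\[
 x\cdot\nabla w(t,x)=-\frac{e^{-(|x|^2+1)/(2h)}}{2\pi h}\int_{|y|=1}(x\cdot y)\,e^{x\cdot y/h}\,dS(y)<0\qquad(x\ne0),
\]
where the sign follows by pairing $y$ with $-y$. The drift is bounded, so $|X_T|\ne1$ a.s.\ by Girsanov's theorem. Thus $w(s,X_s)\to\1_\G(X_T)$ as $s\uparrow T$. For every pair $(a,b)$, It\^o's formula now yields
\begin{equation}\label{eq:loss}
 \Prob(X_T\in\G)=w(t,x)-\E\int_t^T\ell(X_s,b_s)\,|X_s\cdot\nabla w(s,X_s)|\,ds.
\end{equation}
This shows $v\le w$. The feedbacks \eqref{eq:approx} give $v\ge w-Ck^{-2}$, so $v=w$.

(ii) Take $a^*$ from Proposition~\ref{prop:nostrong}, with any $t<t_0<t_1\le T$. If some $b$ gave probability $v(t,x)$, then \eqref{eq:loss} would force $\ell(X_s,b_s)=0$ a.e. By \eqref{eq:forced}, the adapted process $X$ would solve \eqref{eq:modulated}, which is impossible. No strategy is therefore optimal.

(iii) Keep $A$ and set
\[
 \widetilde B=\{(b,b_4)\in B\times\R:|b_3|+|b_4|\le1\},\qquad\widetilde f=\ell(x,b)\,x+(a+b_4)K(x).
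\]
Since $|b_3|\le1$ on $B$, the new Hamiltonian is
\[
 \max_{b\in B}\bigl\{\ell\,x\cdot p+(1-|b_3|)|K\cdot p|\bigr\}-|K\cdot p|
 =\max_{b\in B}\bigl\{\ell\,x\cdot p-|b_3|\,|K\cdot p|\bigr\}=H(x,p).
\]
The proof of (i), with $b_4=0$ in the feedbacks, gives the same value. The drift $\widetilde f$ is separated, so Theorem~\ref{thm:exact} applies.
\end{proof}

The irregular shape of $B$ is not needed for (i) and (ii) if the drift may be nonaffine in $b$. Let $g_k$ be the partial sums of $g$, let $\rho_k=\sum_{n>k}r_n$, and let $\eta\ge0$ be smooth and convex with zero set $[-1,1]$. For $\epsilon_k>0$ decreasing sufficiently fast,
\[
 \varrho(y,z)=\sum_k\epsilon_k\,\eta\bigl((z-g_k(y))/\rho_k\bigr)
\]
is a smooth map $\R\times[-1,1]\to[0,1]$ that is convex in $z$ and vanishes exactly when $z=g(y)$. In \eqref{eq:game}, take $(b_2,b_3)\in[0,1]\times[-1,1]$ and $\ell=\chi\,(b_2+(1-b_2)\varrho(q,b_3))$. For fixed $x$, the pair $(\ell,b_3)$ ranges over a convex set, so the Isaacs condition holds. The proofs of (i) and (ii) apply with the feedbacks $(0,g_k(q(x)))$ in place of \eqref{eq:approx}.

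\subsection{Empty and full reachable sets}
The planar games differ only on a circle. Assumption~\ref{ass} also permits the critical level set to be the whole state space.

\begin{theorem}\label{thm:full}
There are a horizon $T$ and two games in $\R^4$ satisfying Assumption~\ref{ass}, with bounded time-dependent coefficients, bi-affine drifts, and the same $H$, $\sigma$, and $\G$, such that $v(0,\cdot)\equiv1/2$ in both. The first has $R_{1/2}(0)=\emptyset$ and the second has $R_{1/2}(0)=\R^4$.
\end{theorem}

The construction uses a linear equation for which backward uniqueness fails with indicator data. The next lemma is proved in Appendix~\ref{app:flat}.

\begin{lemma}\label{lem:flat}
There are $T>2$, a set $\G_0=\{z\in\R^2:\cos\kappa z_1\ge0\}$ with $\kappa>0$, coefficients $f_0(t,z)$, $\sigma_0(t,z)$, and a bounded function $w\in C([0,T)\times\R^2)\cap C^\infty((0,T)\times\R^2)$ such that
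\[
 \partial_tw+f_0\cdot\nabla w+\tfrac12\Tr(\sigma_0\sigma_0^\top D^2w)=0,\qquad w(0,\cdot)\equiv\tfrac12.
\]
The coefficients are bounded, continuous, and uniformly Lipschitz in $z$, and $\sigma_0\sigma_0^\top\ge I$. For $t\in[T-1,T)$, we have $f_0=0$, $\sigma_0=\sqrt2I$, and $w(t,z)=\Prob(z+\sqrt2W_{T-t}\in\G_0)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
Choose $\vartheta\in C_c^\infty((T-1,T))$ that is nonnegative, and positive on an interval $[t_0,t_1]$. With $A,B,\ell$ as in \eqref{eq:game} and independent planar Brownian motions $\widehat W,W$, consider
\[
\begin{aligned}
 dz_s&=\bigl[f_0(s,z_s)-\vartheta(s)\ell(X_s,b_s)\nabla w(s,z_s)\bigr]ds+\sigma_0(s,z_s)\,d\widehat W_s,\\
 dX_s&=a_sb_{3,s}K(X_s)\,ds+dW_s,
\end{aligned}
\]
with target $\G_0\times\R^2$. Assumption~\ref{ass} holds. By Girsanov's theorem, $z_s$ has a density for $s\in(T-1,T]$. It\^o's formula therefore gives, from any state at time zero,
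\[
 \Prob(z_T\in\G_0)=\frac12-\E\int_0^T\vartheta(s)\ell(X_s,b_s)|\nabla w(s,z_s)|^2\,ds.
\]
Together with the feedbacks \eqref{eq:approx}, this shows $v(0,\cdot)\equiv1/2$.

For $s\in[t_0,t_1]$, the function $w(s,\cdot)$ is real analytic and nonconstant, so $\nabla w(s,z_s)\ne0$ a.s. Achieving probability $1/2$ thus requires $\ell(X_s,b_s)=0$ a.e.\ on $[t_0,t_1]$. Against $a^*$, which vanishes elsewhere, this makes $X$ a solution of \eqref{eq:modulated}. Proposition~\ref{prop:nostrong} with $U=\widehat W$ excludes this, so $R_{1/2}(0)=\emptyset$.

For the second game, replace $B$ by $\widetilde B$ and $ab_3$ by $a+b_4$. As in Theorem~\ref{thm:planar}(iii), this preserves $H$ and $v(0,\cdot)$ and makes the drift separated. Theorem~\ref{thm:exact} gives $R_{1/2}(0)=\R^4$.
\end{proof}

\section{Conclusion}
Under Assumption~\ref{ass}, separated and scalar games have the closed superlevel sets of the value as their reachable sets. For coupled dynamics in higher dimensions, either inclusion in \eqref{eq:bracket} can be an equality while the other is strict, with the same HJI equation and target. The convexity condition of the deterministic level-set theorem does not remove this ambiguity.

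\appendix

\section{Closed-loop solvability}\label{app:closed}
Solutions are constructed as limits of solutions with locally Lipschitz drifts. The latter have the causality property in Proposition~\ref{prop:closed} by pathwise uniqueness, and the property passes to limits.

\subsection{Passage to the limit}
Consider Borel drifts $F(s,x,a)$ that are continuous in $a$ and satisfy a common bound $|F|\le C(1+|x|)$. Write $|F|_A=\max_{a\in A}|F(\cdot,\cdot,a)|$. The spatial mollifications $F_j$ are locally Lipschitz in $x$, uniformly in $(s,a)$. Lebesgue's differentiation theorem for $C(A;\R^d)$-valued functions gives $|F_j-F|_A\to0$ a.e. Fix $(t,x)$ and $a\in\mathcal A_t$. A solution with drift $F$ means an adapted solution of $dX=F(s,X,a_s)\,ds+\sigma(s,X)\,dW$, $X_t=x$.

\begin{lemma}\label{lem:limit}
Let $X^n$ be solutions with drifts $G_n$, where $|G_n-F|_A\to0$ a.e. If $X^n\to X$ in $ds\otimes d\Prob$-measure, then $X$ agrees a.e.\ with a solution with drift $F$.
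\end{lemma}

\begin{proof}
Linear growth gives $\sup_n\E\sup_s|X^n_s|^4<\infty$. By (F2), for Borel sets $D$ and $R>|x|$,
\[
 \E\int_t^T\1_D(s,X^n_s)\,ds\le C_R|D\cap Q_R|^{1/(d+1)}+CR^{-2}.
\]
This bound passes to $X$ for open $D$ by Fatou's lemma, and then for Borel $D$ by outer regularity. Suppressing $s$ and $a_s$, write
\[
 G_n(X^n)-F(X)=(G_n-F)(X^n)+(F-F_j)(X^n)+[F_j(X^n)-F_j(X)]+(F_j-F)(X).
\]
By the occupation bound, the second and fourth terms tend to zero in measure as $j\to\infty$, uniformly in $n$, and the first does so as $n\to\infty$. For fixed $j$, so does the third. The moment bound then gives convergence of the drifts in $L^1$ and of $\sigma(s,X^n_s)$ in $L^2$. The integral equation passes to the limit.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:closed}}
Put $F(s,x,a)=f(s,x,a,\beta(s,x))$.

\begin{proof}[Scalar state]
Let $X^{n,k}$ be the solution with the locally Lipschitz drift $\min_{n\le j\le k}F_j$. These solutions decrease in $k$ and increase in $n$, by It\^o's formula for the squared positive part of a difference and Gronwall's lemma. Continuity of $f$ makes the functions $F_j(s,x,\cdot)$ equicontinuous on $A$. Thus $G_n=\inf_{j\ge n}F_j$ is continuous in $a$, and the finite minima converge to it uniformly in $a$ by Dini's theorem. The moment bound makes all the monotone limits finite. By Lemma~\ref{lem:limit}, $X^n=\lim_kX^{n,k}$ is a solution with drift $G_n$. The sequence $X^n$ increases, and $|G_n-F|_A\le\sup_{j\ge n}|F_j-F|_A\to0$ a.e. A second application of the lemma completes the proof.
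\end{proof}

\begin{proof}[Separated drift]
We may take $f^1=f(\cdot,\cdot,\cdot,b_0)$ for a fixed $b_0$, so both summands are continuous and Lipschitz in $x$. Write $F=f^1+F^0$ with $F^0(s,x)=f^2(s,x,\beta(s,x))$. Let $X^n$ be the solution with drift $f^1+F^0_n$. By Lemma~\ref{lem:limit}, it suffices to show that $X^n$ is Cauchy in measure.

Fix $R>|x|$ and $p=2d+2$. Modify $\Sigma$ outside $Q_R$ to be bounded, uniformly continuous, and uniformly elliptic. For large $L$, the system
\[
 \partial_s\Phi+\tfrac12\Tr(\Sigma D^2\Phi)+(\nabla\Phi)\1_{Q_R}F^0-L\Phi=-\1_{Q_R}F^0,\qquad\Phi(T,\cdot)=0,
\]
has a solution $\Phi\in W^{1,2}_p([0,T]\times\R^d;\R^d)$ with $|\nabla\Phi|\le1/2$ \cite{Zhang,XXZZ}. The spatial maximal function $M$ of $|D^2\Phi|$ lies in $L^p$ and satisfies, outside a null set,
\[
 |\nabla\Phi(s,y)-\nabla\Phi(s,y')|\le C\bigl(M(s,y)+M(s,y')\bigr)|y-y'|.
\]
Let $\tau\le T$ be the first time that $X^n$ or $X^k$ leaves $\{|y|<R\}$. Before $\tau$, the process $\Xi^n=X^n+\Phi(s,X^n)$ satisfies
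\[
 d\Xi^n=\bigl[L\Phi+(I+\nabla\Phi)(f^1+F^0_n-F^0)\bigr]ds+(I+\nabla\Phi)\sigma\,dW,
\]
with coefficients evaluated at $(s,X^n_s,a_s)$. Also $|\Xi^n-\Xi^k|\ge\frac12|X^n-X^k|$. Set
\[
 \Lambda_s=C_R\int_t^{s\wedge\tau}\bigl(1+M(r,X^n_r)^2+M(r,X^k_r)^2\bigr)\,dr.
\]
If $C_R$ is large enough, It\^o's formula, the maximal-function bound, and (F2) give
\[
 \E\bigl[e^{-\Lambda_s}|\Xi^n_{s\wedge\tau}-\Xi^k_{s\wedge\tau}|^2\bigr]
 \le C_R'\bigl(\|F^0_n-F^0\|^2_{L^p(Q_R)}+\|F^0_k-F^0\|^2_{L^p(Q_R)}\bigr)\longrightarrow0.
\]
By (F2), $\E\Lambda_T$ is bounded uniformly in $n,k$. Moreover, $\Prob(\tau<T)\le CR^{-2}$. Letting $n,k\to\infty$ and then $R\to\infty$ proves the Cauchy property.
\end{proof}

\section{Nonexistence of a strong solution}\label{app:nostrong}
We prove Proposition~\ref{prop:nostrong} by estimating the displacement in each window and then resampling one Gaussian coefficient of the noise. Constants are independent of the indices $j,n,N$ below, and $\|\cdot\|_2$ is the $L^2(\Prob)$ norm.

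\subsection{The control}
Set $\tau_n=2^{-20n}$ and $k_n=r_n\tau_n$. Then
\begin{equation}\label{eq:scales}
 \lambda_nk_n=2^{7n},\qquad k_{n+1}/k_n=2^{5-4n},\qquad\lambda_nk_{n+1}=2^{3n+5}.
\end{equation}
Define
\[
 s_n^-=t_0+\tfrac12 4^{-n},\qquad s_n=t_0+4^{-n},\qquad s_n^+=s_n+\tau_n.
\]
We use $n\ge n_0\ge14$, with $n_0$ so large that $s_{n_0}^+<t_1$. Note that $s_{n+1}^+<s_n^-$.

Let $h_n$ be the $L^2$-normalized Haar function on the pause $[s_n^-,s_n]$. Set $\zeta_n=\int h_n\,dW^1$ and $\theta_n=2\pi\mathcal N(\zeta_n)$, where $\mathcal N$ is the standard normal distribution function. The phase $\theta_n$ is uniform on $[0,2\pi]$. This phase, the increment $\Delta_n=W_{s_n}-W_{s_n^-}$, and the past at time $s_n^-$ are mutually independent. With $Y_s=x+W_s-W_t$, define
\[
 a_s^*=\sum_{n\ge n_0}\1_{[s_n,s_n^+]}(s)\cos\bigl(\lambda_nq(Y_s)+\theta_n\bigr).
\]

Suppose that $X$ solves \eqref{eq:modulated} and is adapted to the filtration enlarged by $U$. Put
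\[
 Z=X-Y,\qquad D=q(X)-q(Y),\qquad\varphi_n=\lambda_nD_{s_n}-\theta_n.
\]
The process $Z$ vanishes until $t_0$ and is constant between the windows $[s_n,s_n^+]$. It satisfies $|\dot Z|\le3$ and $|Z|\le3\sum_{n\ge n_0}\tau_n<1/8$. Since $y\cdot K(y)=0$ for all $y$,
\begin{equation}\label{eq:radial}
 dq(X)=X\cdot dW+ds,\qquad dq(Y)=Y\cdot dW+ds,\qquad dD=Z\cdot dW.
\end{equation}

\subsection{Displacement in one window}

\begin{lemma}\label{lem:window}
For every $n\ge n_0$,
\[
 \bigl\|Z_{s_n^+}-\tfrac12k_n\cos(\varphi_n)K(Y_{s_n})\bigr\|_2\le C8^{-n}k_n.
\]
\end{lemma}

\begin{proof}
On the $n$th window,
\[
 a^*g(q(X))=\sum_{j\ge14}\sum_\pm\frac{r_j}2\cos\Psi_j^\pm,\qquad\Psi_j^\pm=\lambda_jq(X)\pm\bigl(\lambda_nq(Y)+\theta_n\bigr).
\]
The resonant phase is $\Psi_n^-=\lambda_nD-\theta_n$. For any other phase $\Psi=\Psi_j^\pm$, the number $\mu=\lambda_j\pm\lambda_n$ satisfies $|\mu|\ge\lambda_n/2$. By \eqref{eq:radial},
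\[
 d\Psi=\mu(\xi\cdot dW+ds),\qquad\xi=X\mp(\lambda_n/\mu)Z.
\]
When $X\in\operatorname{supp}K$, we have $|\xi|\ge1/4$. Thus $P=K(X)/|\xi|^2$, extended by zero, is a smooth function of $(X,Z)$ whose derivatives up to order two are bounded uniformly in $j,n$. It\^o's formula gives
\[
 d(e^{i\Psi}P)=-\tfrac12\mu^2e^{i\Psi}K(X)\,ds+O(|\mu|)\,ds+O(|\mu|)\,dW,
\]
where $O(|\mu|)$ denotes adapted processes bounded by $C|\mu|$. Hence $\|\int_{s_n}^se^{i\Psi}K(X)\,dr\|_2\le C/\lambda_n$ for $s\in[s_n,s_n^+]$. Summing with the weights $r_j$ yields
\begin{equation}\label{eq:average}
 \Bigl\|Z_s-Z_{s_n}-\frac{r_n}2\int_{s_n}^s\cos(\lambda_nD_r-\theta_n)K(X_r)\,dr\Bigr\|_2\le\frac C{\lambda_n}.
\end{equation}
Since $\lambda_n^{-1}\le k_n$, we obtain $\|Z_s-Z_{s_n}\|_2\le Ck_n$. Summing over the earlier windows gives $\|Z_{s_n}\|_2\le Ck_{n+1}$. Therefore $\|Z_s\|_2\le Ck_n$ on the $n$th window. There, \eqref{eq:radial} and the Lipschitz continuity of $K$ imply
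\[
 \|D_s-D_{s_n}\|_2\le Ck_n\sqrt{\tau_n},\qquad\|K(X_s)-K(Y_{s_n})\|_2\le C\sqrt{\tau_n}.
\]
Replace the integrand in \eqref{eq:average} by $\cos(\varphi_n)K(Y_{s_n})$ and drop $Z_{s_n}$. The total error is at most
\[
 Ck_n\Bigl(\frac{k_{n+1}}{k_n}+\frac1{\lambda_nk_n}+\lambda_nk_n\sqrt{\tau_n}+\sqrt{\tau_n}\Bigr),
\]
which is bounded by $C8^{-n}k_n$ by \eqref{eq:scales}.
\end{proof}

\subsection{Resampling and separation}

\begin{proof}[Proof of Proposition~\ref{prop:nostrong}]
Write $X=\mathcal X(U,W)$ with $\mathcal X$ measurable. Fix $N>n_0$, let $\zeta'$ be a standard normal variable independent of $(U,W)$, and set
\[
 W'_s=W_s+(\zeta'-\zeta_N)\Bigl(\int_0^sh_N(r)\,dr\Bigr)e_1,\qquad X'=\mathcal X(U,W').
\]
Then $(U,W',X')$ has the law of $(U,W,X)$, and $W'=W$ outside $(s_N^-,s_N)$. Use primes for the quantities built from this copy. We have $Y'_{s_n}=Y_{s_n}$ and $\Delta'_n=\Delta_n$ for all $n$, and $\theta'_n=\theta_n$ for $n\ne N$. Define
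\[
 S_n=\bigl\{|Z_{s_n^+}-Z'_{s_n^+}|\ge\tfrac12 4^{-n}k_n\bigr\},\qquad E_n=\{1\le|Y_{s_n}|\le2\},\qquad\psi_n^\pm=\tfrac12(\varphi_n\pm\varphi_n').
\]

The main terms in Lemma~\ref{lem:window} for the two copies differ in norm by
\[
 k_n\,|\sin\psi_n^+|\,|\sin\psi_n^-|\,|K(Y_{s_n})|.
\]
On $E_n$, this is at least $4^{-n}k_n$ if both sines have modulus at least $2^{-n}$. By Chebyshev's inequality, each error exceeds $\frac14 4^{-n}k_n$ with probability at most $C4^{-n}$. Thus, for every event $O$,
\begin{equation}\label{eq:step}
 \Prob(O\cap E_n\cap S_n^c)\le C4^{-n}+\sum_\pm\Prob\bigl(O\cap\{|\sin\psi_n^\pm|<2^{-n}\}\bigr).
\end{equation}
If $\psi$ is uniform modulo $\pi$, or Gaussian with variance at least one, then its density modulo $\pi$ is bounded by an absolute constant. In both cases, $\Prob(|\sin\psi|<2^{-n})\le C2^{-n}$.

Consider first $n=N$. Adaptedness gives $X'_{s_N^-}=X_{s_N^-}$, and the drift vanishes during the pause, so $D'_{s_N}=D_{s_N}$. Since $\theta'_N$ is independent of $(U,W)$, both $\psi_N^\pm$ are uniform modulo $\pi$. Therefore
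\begin{equation}\label{eq:seed}
 \Prob(E_N\cap S_N^c)\le C2^{-N}.
\end{equation}

Now let $n_0\le n<N$. Let $\mathcal H_n$ be the completed $\sigma$-field generated by $U$, $\zeta'$, and $W$ up to time $s_n^-$. Both solutions are $\mathcal H_n$-measurable up to that time, so $S_{n+1}\in\mathcal H_n$. Moreover, $\mathcal H_n,\Delta_n,\theta_n$ are independent. By \eqref{eq:radial},
\[
 D_{s_n}=D_{s_n^-}+Z_{s_{n+1}^+}\cdot\Delta_n,\qquad D'_{s_n}=D'_{s_n^-}+Z'_{s_{n+1}^+}\cdot\Delta_n.
\]
It follows that $\psi_n^+=\frac12\lambda_n(D_{s_n}+D'_{s_n})-\theta_n$ is uniform modulo $\pi$. Given $\mathcal H_n$, the variable $\psi_n^-=\frac12\lambda_n(D_{s_n}-D'_{s_n})$ is Gaussian. On $S_{n+1}$, its standard deviation is at least
\[
 \frac{\lambda_n}2\cdot\frac{4^{-n-1}k_{n+1}}2\cdot\frac{2^{-n}}{\sqrt2}=\sqrt2,
\]
by \eqref{eq:scales}. Applying \eqref{eq:step} with $O=S_{n+1}$ gives
\begin{equation}\label{eq:induction}
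 \Prob(S_{n+1}\cap E_n\cap S_n^c)\le C2^{-n}.
\end{equation}

Combining \eqref{eq:seed} and \eqref{eq:induction}, we obtain
\[
 \Prob(S_j)\ge\Prob\Bigl(\bigcap_{n\ge j}E_n\Bigr)-C2^{-j},\qquad n_0\le j<N.
\]
The right-hand side does not depend on $N$. By continuity of $Y$, its limit as $j\to\infty$ is at least $\Prob(1<|Y_{t_0}|<2)>0$. Fix $j$ for which it is positive. Then
\begin{equation}\label{eq:far}
 \inf_{N>j}\E|Z_{s_j^+}-Z'_{s_j^+}|>0.
\end{equation}

On the other hand, $Z_{s_j^+}$ is a bounded measurable function of $(U,W)$. For any $\varepsilon>0$, it is within $\varepsilon$ in $L^1$ of a function of $U$ and the values of $W$ at finitely many times. For large $N$, none of these times lies in $(s_N^-,s_N)$, so that function is the same for both copies. Equality in law then gives $\E|Z_{s_j^+}-Z'_{s_j^+}|\le2\varepsilon$. This contradicts \eqref{eq:far}.
\end{proof}

\section{A value that becomes constant}\label{app:flat}
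Following the method of \cite{Plis,Miller}, the solution is transferred to higher and higher frequencies in alternating directions. An initial stage connects this cascade to indicator data.

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
In reversed time $s=T-t$, we construct $\omega=w-1/2$ and coefficients satisfying
\begin{equation}\label{eq:forward}
 \partial_s\omega=\alpha_1\partial_{11}\omega+\alpha_2\partial_{22}\omega+f_0\cdot\nabla\omega.
\end{equation}
Fix a smooth nondecreasing function $\phi$ that equals zero near $(-\infty,0]$ and one near $[1,\infty)$.

Residuals are removed as follows. To a mode $M(s)\cos\kappa z_i$ with $M>0$, associate the operator
\[
 \mathcal P=-\frac{\cos\kappa z_i}{M\kappa^2}\,\partial_{ii}-\frac{\sin\kappa z_i}{M\kappa}\,\partial_i.
\]
It maps that mode to $1$ and annihilates functions of the other coordinate. Suppose that $\omega$ solves a provisional equation of the form \eqref{eq:forward} with an extra term $\mathcal E$ on the right, and that $\mathcal P\omega\ge1/2$. Adding $(\mathcal E/\mathcal P\omega)\mathcal P$ to the spatial operator then gives an exact equation of the same form.

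\emph{Initial stage.} Let $n_1\ge7$ be large and put $\kappa=n_1^2$. The evolution of $\1_{\G_0}-1/2$ under $\partial_s=\Delta$ is
\[
 \frac2\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}e^{-(2j+1)^2\kappa^2s}\cos\bigl((2j+1)\kappa z_1\bigr)=M(s)\cos\kappa z_1+\rho(s,z_1),
\]
where $M(s)=\frac2\pi e^{-\kappa^2s}$. For $0<s\le2$, set $\omega=M\cos\kappa z_1+(1-\phi(s-1))\rho$. Its residual in the heat equation is $\mathcal E=-\phi'(s-1)\rho$, which is supported in $1<s<2$. There, $\rho/M$ and its first three spatial derivatives are $O(\kappa^3e^{-8\kappa^2})$. Hence $\mathcal P\omega\ge1/2$ for large $n_1$, and the coefficient corrections and their spatial gradients are uniformly small. This stage ends with a single mode of frequency $n_1^2$.

\emph{Cascade.} Stage $n\ge n_1$ has length $n^{-2}$ and rescaled time $r\in[0,1]$, so $\partial_s=n^2\partial_r$. It starts from a mode $c_n\cos(n^2z_i)$ with $c_n>0$. Let $z_j$ be the other coordinate, and define
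\[
 M=c_n\exp\bigl(-n^2r-7n\phi(3r-1)\bigr),\qquad M^+=c_n\exp\bigl(-n-(n+1)^4r/n^2\bigr),
\]
\[
 \omega=(1-\phi(3r-2))\,M\cos(n^2z_i)+\phi(3r)\,M^+\cos((n+1)^2z_j).
\]
Both modes solve \eqref{eq:forward} with the provisional coefficients $\alpha_i=1+21\phi'(3r-1)/n$, $\alpha_j=1$, and $f_0=0$. The residual is therefore
\[
 \mathcal E=3n^2\bigl[\phi'(3r)M^+\cos((n+1)^2z_j)-\phi'(3r-2)M\cos(n^2z_i)\bigr].
\]
It vanishes for $1/3\le r\le2/3$. Since $0\le(n+1)^4/n^2-n^2\le5n$, we have $M^+/M\le e^{-n}$ for $r\le1/3$ and $M/M^+\le e^{-n}$ for $r\ge2/3$. On each of these two intervals, use the operator $\mathcal P$ of the larger mode, for which $\mathcal P\omega=1$. The coefficient corrections and their spatial gradients are $O(n^4e^{-n})$. The stage ends with $c_{n+1}\cos((n+1)^2z_j)$, where $0<c_{n+1}\le e^{-n}c_n$.

Near each junction, $\omega$ is a single mode solving the heat equation, so the stages fit together smoothly. Put $T=2+\sum_{n\ge n_1}n^{-2}$. As $s\uparrow T$, we have $\omega\to0$, $\alpha_1,\alpha_2\to1$, and $f_0\to0$ uniformly. The coefficients thus extend continuously to $s=T$. They are bounded and uniformly Lipschitz in $z$, and $\alpha_1,\alpha_2\ge1/2$ for large $n_1$. Reversing time and taking $\sigma_0=\diag(\sqrt{2\alpha_1},\sqrt{2\alpha_2})$ completes the proof.
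\end{proof}

\end{document}
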